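# Learning-Augmented $k$-means: Paying Only for the Mislabeled Points

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning-augmented $k$-means, a predictor supplies cluster labels with error rate $\alpha$ in every cluster. Ergun, Feng, Silwal, Woodruff and Zhou obtained a $(1+20\alpha)$-approximation, and later work reduced the constant. We strengthen this theorem in two directions. First, we charge the loss to the mislabeled points alone. If they carry an $\eta$ fraction of the optimal cost, a deterministic algorithm achieves ratio $1+(4+O(\alpha))\alpha\eta+\varepsilon$ in $O(kdn\log(2/\varepsilon))$ time. For errors of average cost, the loss is thus quadratic in $\alpha$. Second, we remove the assumption on the predictor's precision. With false negative rate $\alpha$ and false positive rate $\beta$, the best polynomial-time ratio is $1+\Theta(\sqrt{\alpha(\alpha+\beta)})$ unless P = NP. In particular, recall alone gives $1+\Theta(\sqrt\alpha)$. For $\beta\le1/3$ we determine the dependence on all three parameters, which is $1+\Theta(\eta\sqrt{\alpha(\alpha+\beta)})$.

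## 1 Introduction

Given a multiset $X$ of $n$ points in $\mathbb R^d$, the $k$-means problem asks for $k$ centers $C$ minimizing
$$\operatorname{cost}(X,C)=\sum_{x\in X}d(x,C)^2,\qquad d(x,C)=\min_{c\in C}\|x-c\|.$$
The problem has no polynomial-time approximation scheme unless P = NP [ACKS15]. Ergun et al. [EFSWZ22] showed that predicted labels get around this hardness. Suppose every label has precision and recall at least $1-\alpha$, with $\alpha\in(10\log n/\sqrt n,1/7)$, and every cluster has $\Omega(k/\alpha)$ points. Their main theorem then gives a randomized $(1+20\alpha)$-approximation in $O(kdn\log n)$ time.

This bound and its successors charge for the errors in proportion to the cost of the *entire* clustering. They also treat precision and recall alike. We show that neither feature is necessary.

**Formal learning-augmented problem definition.** A predictor gives each point $x$ a label $\ell(x)\in[k]$, and $P_i$ is the set of points labeled $i$. The labels are compared with an unknown *reference* partition into nonempty clusters $S_1,\dots,S_k$ with means $\mu_1,\dots,\mu_k$. We have an *$(\alpha,\beta)$-predictor* if, for all $i$,
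$$|S_i\setminus P_i|\le\alpha|S_i|\quad\text{(recall)},\qquad |P_i\setminus S_i|\le\beta|P_i|\quad\text{(precision)}.$$
The model of [EFSWZ22] is $\beta=\alpha$. Taking $\beta=1$ removes the precision requirement. Define
$$W=\sum_i\sum_{x\in S_i}\|x-\mu_i\|^2,\qquad M=\sum_i\sum_{x\in S_i\setminus P_i}\|x-\mu_i\|^2,$$
and let $\eta\in[0,1]$ satisfy $M\le\eta W$. The quantity $M$ measures each mislabeled point against its *correct* center, so $\eta=1$ is always valid. Our algorithms receive $\alpha$ and $\beta$, but not $\eta$.

We compare the output with $W$. When the reference is optimal, $W=\mathrm{OPT}$ and our bounds are approximation ratios.

### 1.1 Motivation for Our Work

**Mislabeled points are often a small part of the cost.** Suppose each point is corrupted with probability $\rho$ and then receives an adversarial label. The expectation of $M$ is at most $\rho W$, whatever the data are. A bound in terms of $\alpha$ alone cannot use this fact.

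**Treating each label separately is insufficient.** Consider any rule that computes center $i$ from $P_i$ alone. Let $P_1$ have $(1-\alpha)p$ points at $0$ and $\alpha p$ points at $1$. If $P_2$ consists of $p$ points at $1$, then $\mathrm{OPT}=0$, so the rule must place center $1$ at $0$ or at $1$. Now move $P_2$ far away. Every label becomes correct, so $\eta=0$, but the rule has ratio at least $1/(1-\alpha)$.

**Precision is fragile.** A tiny fraction of a large cluster can outnumber a small cluster. If those points receive the small cluster's label, precision collapses while recall remains high.

### 1.2 Our Results

The table lists the loss, meaning the ratio minus one. Our upper bounds have an additional term $\varepsilon$.

| Result | Predictor | Loss | Time |
|---|---|---|---|
| [EFSWZ22] | $\beta=\alpha<1/7$, large clusters | $20\alpha$ | $O(kdn\log n)$ |
| [NCN23] | $\beta=\alpha<1/2$ | $\frac{5\alpha-2\alpha^2}{(1-2\alpha)(1-\alpha)}$ | $O(dn\log n)$ |
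| Theorem 2.1 | $\beta=\alpha\le1/7$ | $(4+O(\alpha))\,\alpha\eta$ | $O(kdn\log(2/\varepsilon))$ |
| Theorem 3.1 | $\beta=\alpha\le1/100$, optimal reference | $O(\alpha\eta)$ | $O(n)+\widetilde O(k^2d/\varepsilon)$ |
| Theorem 4.1(i) | $\alpha\le1/100$, $\beta\le1/3$ | $O(\eta\sqrt{\alpha(\alpha+\beta)})$ | polynomial for fixed $\varepsilon$ |
| Theorem 4.1(ii) | $\alpha\le1/100$, any $\beta$ | $O(\sqrt{\alpha(\alpha+\eta)})$ | polynomial for fixed $\varepsilon$ |
| Theorem 4.2 | any $\alpha,\beta,\eta>0$ | $\Omega(\eta\sqrt{\alpha(\alpha+\beta)})$ | NP-hardness |

None of our algorithms needs a lower bound on the cluster sizes. By Theorem 4.2, the loss in Theorems 2.1, 3.1 and 4.1(i) is optimal up to a constant factor. The same holds for Theorem 4.1(ii) in the worst case $\eta=1$.

Even at $\eta=1$, Theorem 2.1 improves on [NCN23] for small $\alpha$. Their bound is better when both $\alpha$ and $\eta$ are large. One can run both algorithms and keep the cheaper output.

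### 1.3 Related Work

**Learning-augmented clustering.** Nguyen, Chaturvedi and Nguyen [NCN23] made the result of [EFSWZ22] deterministic, improved its constant and range, and removed the size assumption. Huang et al. [HFHZXW25] and Cheng et al. [CSMD26] gave sampling algorithms with ratio $1+O(\alpha)$. Fan and Shin [FS25] obtained $1+O(\sqrt\alpha)$ in general metrics. All of these assume precision above $1/2$ and estimate each center from its own predicted cluster.

**Clustering with noisy labels.** Gamlath et al. [GLNS22] obtain ratio $1+o(1)$ under random label noise. They also study adversarial noise that is bounded in each cluster, and they show that a bound on the total number of errors does not help. Our lower bound holds even with per-cluster guarantees.

**Origins of the techniques.** Our update is a variant of centered clipping [KHJ21]. The new element is a clipping radius for each point that depends on all $k$ centers. Section 4 adds two constraints to the standard assignment relaxation for clustering. It uses candidate centers from [IKI94] and filtering in the manner of [LV92]. Our reduction represents edges by sums of basis vectors, as in [ACKS15].

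## 2 Learning-Augmented $k$-means Algorithm

**Preliminaries.** Write $n_i=|S_i|$, $p_i=|P_i|$, $\bar\alpha=\alpha/(1-\alpha)$ and $a_+=\max(a,0)$. For $C=(c_1,\dots,c_k)$, define
$$\Delta(C)=\sum_i n_i\|c_i-\mu_i\|^2,\qquad G(C)=\sum_i\sum_{x\in S_i}\big(\|x-c_i\|^2-d(x,C)^2\big).$$
Here $\Delta$ is the error in the centers, and $G\ge0$ is the saving from assigning points to their nearest centers. Expanding squares around the means gives
$$\operatorname{cost}(X,C)=W+\Delta(C)-G(C).\tag{1}$$
We often use Cauchy–Schwarz in the form $(\sum_j a_j)^2\le\sum_j a_j^2/w_j$, for positive *weights* $w_j$ with sum one.

### 2.1 Our Algorithm

A mislabeled point may be arbitrarily far from its predicted center. Its distance to the *nearest* center, however, is controlled by $M$ and $\Delta$. We therefore trust each point up to distance $d(x,C)$ and clip only the remaining distance.

---
**Algorithm 1: Clipping by nearest-center distances**

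1. Let $C^0$ consist of the coordinate-wise medians of $P_1,\dots,P_k$. Set $T=\lceil21\ln(7/\varepsilon)\rceil$.
2. For $t=0,\dots,T-1$, write $C^t=C=(c_1,\dots,c_k)$, and do the following for each $i$.
   - For $x\in P_i$, compute the *residual* $r_x=\|x-c_i\|-d(x,C)$.
   - Let $\theta_i$ be the $(2\lfloor\alpha p_i\rfloor+1)$-th largest residual in $P_i$.
   - Let $\hat x$ be the point of the segment $[c_i,x]$ at distance $d(x,C)+\min(r_x,\theta_i)$ from $c_i$.
   - Let center $i$ of $C^{t+1}$ be the mean of $\hat x$ over $x\in P_i$.
3. Return the cheapest of $C^0,\dots,C^T$.

---

Clipping also moves some correctly labeled points. Such points are closer to another center, so we can charge the damage to $G(C)$. By (1), either the current solution is already good or $G(C)$ is smaller than $\Delta(C)$. In the second case the error contracts. All proofs appear in the appendix.

**Theorem 2.1.** *Let $\alpha\in(0,1/7]$ and $\varepsilon\in(0,1)$. Given an $(\alpha,\alpha)$-predictor, Algorithm 1 runs in deterministic time $O(kdn\log(2/\varepsilon))$ and returns $C$ with*
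$$\operatorname{cost}(X,C)\le\big(1+\Lambda(\alpha)\,\alpha\eta+\varepsilon\big)W,\qquad \Lambda(\alpha)=\frac{(2-\alpha)^2}{(1-\alpha)^2(1-2\alpha)(1-11\alpha/2)}.$$
*Here $\Lambda(\alpha)=4+O(\alpha)$, and $\Lambda(\alpha)<31$ on the whole range.*

## 3 A Faster Algorithm by Sampling

Algorithm 1 uses only order statistics and means, and both can be estimated from samples. Let $s=\lceil K\varepsilon^{-1}\log(kd/\varepsilon)\rceil$ for a large constant $K$.

---
**Algorithm 2: Sampled clipping**

Run Algorithm 1 with the following changes. Each estimate for label $i$ uses $s$ fresh uniform samples from $P_i$.

1. Start from the coordinate-wise sample medians.
2. Let $\theta_i$ be the $\lceil3\alpha s\rceil$-th largest sampled residual.
3. Replace the mean of the points $\hat x$ by a sample mean.
4. Return the last iterate $C^T$.

---

**Theorem 3.1.** *Let $0<\varepsilon\le\alpha\le1/100$. Given an $(\alpha,\alpha)$-predictor, Algorithm 2 runs in time $O(n+k^2d\,\varepsilon^{-1}\log^2(kd/\varepsilon))$. With probability at least $3/4$, its centers have cost at most*
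$$(1+\varepsilon)W+O(\alpha)\,(M+W-\mathrm{OPT}).$$

The algorithm outputs centers only. It reads all labels, but only the coordinates of the sampled points.

## 4 Predictors with Low Precision

When $\beta$ is large, $P_i$ can contain several plausible clusters. We choose among them with a linear program.

For each label $i$, let $\mathcal F_i$ be a separate copy of the set of means of all multisets of $\lceil1/\varepsilon\rceil$ input points. The variable $z_c$ opens candidate $c$, and $w_{xc}$ assigns $x$ to it. For $c\in\mathcal F_i$, write $\nu_c=\sum_{x\in P_i}w_{xc}$. We split the cost according to whether the assignment follows the predictor:
$$A=\sum_x\sum_{c\in\mathcal F_{\ell(x)}}w_{xc}\|x-c\|^2,\qquad B=\sum_x\sum_{c\notin\mathcal F_{\ell(x)}}w_{xc}\|x-c\|^2.$$
The program $\mathrm{LP}_\lambda$ minimizes $A+(1+\lambda)B$ subject to
$$\sum_{c\in\mathcal F_i}z_c=1,\qquad \sum_c w_{xc}=1,\qquad 0\le w_{xc}\le z_c,$$
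and, for every $i$ and $c\in\mathcal F_i$,
$$\sum_{x\notin P_i}w_{xc}\le\bar\alpha\,\nu_c,\tag{2}$$
$$\nu_c\ge(1-\beta)\,p_iz_c.\tag{3}$$

We round by drawing one candidate for each label independently. The loss then comes from points assigned against their label, whose intended center may have moved. Constraint (2) limits the number of these points. For $\beta\le1/3$, constraint (3) limits how far the center moves. For larger $\beta$ it may move arbitrarily far, and we instead route these points through the other points assigned to the same candidate.

**Theorem 4.1.** *Let $\alpha\in(0,1/100]$, $\beta\in(0,1]$ and $\varepsilon\in(0,1)$. Given an $(\alpha,\beta)$-predictor, a deterministic algorithm with running time polynomial in $n^{1/\varepsilon}$ and the input length finds $k$ centers of cost at most*

*(i) $\big(1+O(\eta\sqrt{\alpha(\alpha+\beta)})+\varepsilon\big)W$, if $\beta\le1/3$;*

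*(ii) $\big(1+O(\sqrt{\alpha(\alpha+\eta)})+\varepsilon\big)W$, for every $\beta$.*

We complement the algorithms with a lower bound.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that, for all fixed $\alpha,\beta,\eta\in(0,1]$, it is NP-hard to approximate $k$-means within $1+c_0\,\eta\sqrt{\alpha(\alpha+\beta)}$. This holds even given an $(\alpha,\beta)$-predictor for an optimal clustering with $M\le\eta W$.*

## A Appendix

### A.1 Proof of Theorem 2.1

In this subsection the predictor has $\beta=\alpha\le1/7$. We first bound the initial error.

**Lemma A.1.** *Suppose that for each $i$ and each coordinate, at least a third of $P_i$ lies weakly on each side of $c_i$. Then $\Delta(C)\le7W$.*

*Proof.* Fix $i$ and a coordinate $j$. The side of $c_{ij}$ facing away from $\mu_{ij}$ contains at least $(\frac13-\alpha)p_i\ge(\frac13-\alpha)(1-\alpha)n_i\ge n_i/7$ points of $S_i$. Each contributes at least $(c_{ij}-\mu_{ij})^2$ to $W$ in coordinate $j$. Sum over $i$ and $j$. ∎

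Next we analyze one update. For $b\ge2$, call a threshold $\theta_i\ge0$ *$b$-valid* if at most $b\alpha p_i$ points of $P_i$ have $r_x>\theta_i$, and at least $2|P_i\setminus S_i|$ have $r_x\ge\theta_i$. The thresholds in Algorithm 1 are $2$-valid.

**Lemma A.2.** *Let $C'$ result from one update of $C$ with $b$-valid thresholds. Then*
$$\sqrt{\Delta(C')}\le\frac{2-\alpha}{1-\alpha}\sqrt{\alpha M}+2\alpha\sqrt{\Delta(C)}+\sqrt{b\bar\alpha\,G(C)}.$$
*Moreover, $\sum_i|P_i\setminus S_i|\,\theta_i^2\le G(C)$.*

*Proof.* Put $Q_i=P_i\cap S_i$, $F_i=P_i\setminus S_i$ and $N_i=S_i\setminus P_i$. Let $G_i$ and $M_i$ be the contributions of $S_i$ to $G(C)$ and $M$. Since $\sum_{x\in S_i}(x-\mu_i)=0$,
$$p_i(c_i'-\mu_i)=\sum_{x\in Q_i}(\hat x-x)+\sum_{x\in F_i}(\hat x-c_i)-\sum_{x\in N_i}(x-\mu_i)+|F_i|(c_i-\mu_i).\tag{4}$$
By construction, $\|\hat x-x\|=(r_x-\theta_i)_+$ and $\|\hat x-c_i\|\le d(x,C)+\theta_i$.

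By validity, at least $|F_i|$ points of $Q_i$ have $r_x\ge\theta_i$. Take all points of $Q_i$ with $r_x>\theta_i$. If there are fewer than $|F_i|$, add points of $Q_i$ with $r_x=\theta_i$ until there are $|F_i|$. The resulting set $Q_i'$ satisfies $|F_i|\le|Q_i'|\le b\alpha p_i$.

For $x\in Q_i$ we have $r_x^2\le\|x-c_i\|^2-d(x,C)^2$. Hence $|F_i|\theta_i^2\le G_i$, which proves the second claim. Also,
$$\sum_{x\in Q_i}(r_x-\theta_i)_++|F_i|\theta_i\le\sum_{x\in Q_i'}r_x\le\sqrt{b\alpha p_iG_i}.$$

Let $f=|F_i|/p_i\le\alpha$. From $(1-\alpha)n_i\le|Q_i|=(1-f)p_i$ we get
$$\frac{n_i}{p_i}\le\frac1{1-\alpha},\qquad \frac{n_i|F_i|}{p_i^2}\le\frac{f(1-f)}{1-\alpha}\le\alpha,\qquad \frac{n_i|N_i|}{p_i^2}\le\frac{\alpha}{(1-\alpha)^2}.$$
Take norms in (4), multiply by $\sqrt{n_i}/p_i$, and apply Cauchy–Schwarz:
$$\sqrt{n_i}\,\|c_i'-\mu_i\|\le\sqrt{b\bar\alpha G_i}+\Big(\alpha\sum_{x\in F_i}d(x,C)^2\Big)^{1/2}+\frac{\sqrt{\alpha M_i}}{1-\alpha}+\alpha\sqrt{n_i}\,\|c_i-\mu_i\|.\tag{5}$$
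Every false positive of one label is a false negative of another, so $\bigcup_iF_i=\bigcup_iN_i$. Therefore
$$\Big(\sum_i\sum_{x\in F_i}d(x,C)^2\Big)^{1/2}\le\Big(\sum_i\sum_{x\in N_i}\|x-c_i\|^2\Big)^{1/2}\le\sqrt M+\sqrt{\alpha\Delta(C)}.$$
Taking the Euclidean norm of (5) over $i$ proves the first claim. ∎

*Proof of Theorem 2.1.* Let $Z=\Lambda(\alpha)\alpha M$, $\Delta_t=\Delta(C^t)$ and $G_t=G(C^t)$. Apply Lemma A.2 with $b=2$, and square it using the weights $1-11\alpha/2$, $2\alpha$ and $7\alpha/2$. Since $\frac{4}{7(1-\alpha)}\le\frac23$, this gives
$$\Delta_{t+1}\le(1-2\alpha)Z+2\alpha\Delta_t+\tfrac23G_t.$$
Suppose every iterate costs more than $(1+\varepsilon)W+Z$. By (1), $\Delta_t-Z>G_t+\varepsilon W$ for all $t\le T$. Thus
$$\Delta_{t+1}-Z\le\big(2\alpha+\tfrac23\big)(\Delta_t-Z)\le\tfrac{20}{21}(\Delta_t-Z).$$
Lemma A.1 now gives $\Delta_T-Z\le7e^{-T/21}W\le\varepsilon W$, a contradiction.

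With linear-time selection, the initialization takes $O(dn)$ time and each round takes $O(kdn)$ time. ∎

### A.2 Proof of Theorem 3.1

By Chernoff bounds, each of the following holds except with probability $2e^{-\Omega(\alpha s)}$:

- A given sample median has at least a third of $P_i$ weakly on each side.
- A given sampled threshold has at least $2\alpha p_i$ residuals weakly above it and at most $4\alpha p_i$ strictly above it. It is then $4$-valid.

There are $kd+kT$ such estimates, so for large $K$ they all succeed with probability at least $19/20$. We analyze the process in which any failed estimate is replaced by the value Algorithm 1 would use. It agrees with Algorithm 2 with probability at least $19/20$.

Put $M'=M+W-\mathrm{OPT}$. By (1), $G_t\le\Delta_t+W-\mathrm{OPT}$. Condition on $C^t$ and the thresholds. Lemma A.2 with $b=4$ and weights $\frac14,\frac14,\frac12$ shows that the exact means of the clipped points have error at most
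$$17\alpha M+16\alpha^2\Delta_t+8\bar\alpha G_t\le17\alpha M'+\Delta_t/10.$$
The sample means are unbiased, so they add at most $\frac1s\sum_i\frac{n_i}{p_i}\sum_{x\in P_i}\|\hat x-c_i\|^2$ to the expected error.

Correctly labeled points contribute at most $W+\Delta_t$ to $\sum_i\sum_{x\in P_i}\|\hat x-c_i\|^2$. By the second claim of Lemma A.2, mislabeled points contribute at most $2\operatorname{cost}(X,C^t)+2G_t=2(W+\Delta_t)$. So the added error is at most $4(W+\Delta_t)/s$, and
$$\mathbb E\Delta_{t+1}\le17\alpha M'+4W/s+\tfrac12\mathbb E\Delta_t.$$
Together with Lemma A.1, this gives $\mathbb E\Delta_T\le34\alpha M'+\varepsilon W/5$. By Markov's inequality, $\Delta_T\le170\alpha M'+\varepsilon W$ with probability at least $4/5$. The cost bound follows from (1) and a union bound.

Grouping the points by label takes $O(n)$ time. Each round compares $O(ks)$ samples with $k$ centers, which gives the stated running time. ∎

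### A.3 Proof of Theorem 4.1

We first bound the value of the linear program.

**Lemma A.3.** *For $\lambda\in[0,2]$, the value of $\mathrm{LP}_\lambda$ is at most $(1+2\varepsilon+2\lambda\eta)W$.*

*Proof.* The mean $\tilde\mu_i$ of $\lceil1/\varepsilon\rceil$ independent uniform samples from $S_i$ satisfies $n_i\mathbb E\|\tilde\mu_i-\mu_i\|^2\le\varepsilon\sum_{x\in S_i}\|x-\mu_i\|^2$. So some candidate in $\mathcal F_i$ satisfies this bound. Open it and assign $S_i$ to it. Recall gives (2) and precision gives (3). Finally, $A+B\le(1+\varepsilon)W$ and $B\le2M+2\alpha\varepsilon W$. ∎

Fix a feasible solution and discard the candidates with $z_c=0$. Let $q_x=\sum_{c\notin\mathcal F_{\ell(x)}}w_{xc}$. When label $i$ draws candidate $c$, set $\kappa_x=w_{xc}/z_c\in[0,1]$ for $x\in P_i$. If $c$ is drawn with probability $z_c$, then $\mathbb E[1-\kappa_x]=q_x$. If $q_x=0$, then $\kappa_x=1$ always. We omit such points from all terms that require division by $q_x$.

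The first rounding lemma loses nothing on $A$.

**Lemma A.4.** *Let $\beta\le1/3$ and $\zeta=6\sqrt{\bar\alpha\beta}$. Each label $i$ independently draws $c\in\mathcal F_i$ with probability $z_c$, and opens $\hat c_i=m_c$, where $m_c=\sum_{x\in P_i}w_{xc}\,x/\nu_c$. The expected cost is at most*
$$A+\frac{B}{(1-\zeta)(1-\zeta-2\bar\alpha)}.$$

*Proof.* Note that $\zeta<0.35$. Define
$$v_x=\frac1{q_x}\sum_{j\ne\ell(x)}\sum_{c\in\mathcal F_j}w_{xc}\,\mathbb E\|x-\hat c_j\|^2,\qquad V=\sum_xq_xv_x,$$
$$H=\sum_c\nu_c\|c-m_c\|^2,\qquad J=\sum_x\mathbb E\big[\kappa_x(a_x-v_x)_+\big],$$
where $a_x=\|x-\hat c_{\ell(x)}\|^2$. Conditioned on the draw of label $\ell(x)$, the expected cost of $x$ is at most
$$\min(a_x,v_x)\le\kappa_xa_x+(1-\kappa_x)v_x-\kappa_x(a_x-v_x)_+.$$
Since $m_c$ is a weighted mean, $\sum_x\mathbb E[\kappa_xa_x]=A-H$. Hence
$$\mathbb E\operatorname{cost}(X,\hat C)\le A+V-H-J.\tag{6}$$

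Now take two independent draws for label $i$, with weights $\kappa,\kappa'$ and means $m,m'$. All sums in the next two displays are over $x\in P_i$. We have
$$\Big(\sum\kappa_x\kappa_x'\Big)(m'-m)=\sum\kappa_x'(1-\kappa_x)(x-m')-\sum\kappa_x(1-\kappa_x')(x-m).$$
By (3), both $\sum(1-\kappa_x)$ and $\sum(1-\kappa'_x)$ are at most $\beta p_i$. In particular, $\sum\kappa_x\kappa_x'\ge(1-2\beta)p_i\ge p_i/3$. Cauchy–Schwarz and independence give
$$p_i\,\mathbb E\|m-m'\|^2\le36\beta\sum q_x\,\mathbb E[\kappa_xa_x].$$
Since $q_x\kappa_xa_x\le q_xv_x+\kappa_x(a_x-v_x)_+$, the right side summed over $i$ is at most $36\beta(V+J)$.

In the definition of $V$, write $x-\hat c_j=(x-c)+(c-m_c)+(m_c-\hat c_j)$. By (2), the total weight on $c\in\mathcal F_j$ is at most $\bar\alpha\nu_c\le\bar\alpha p_jz_c$. Minkowski's inequality therefore yields
$$\sqrt V\le\sqrt B+\sqrt{\bar\alpha H}+\zeta\sqrt{V+J}.$$
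Squaring with weights $1-\zeta-2\bar\alpha$, $2\bar\alpha$ and $\zeta$ gives
$$(1-\zeta)V\le\frac{B}{1-\zeta-2\bar\alpha}+\frac H2+\zeta J.$$
After division by $1-\zeta$, the coefficients of $H$ and $J$ are at most one. Substituting into (6) completes the proof. ∎

Without precision, all labels might abandon one region at once. The second rounding lemma prevents this by discarding a small part of each distribution.

**Lemma A.5.** *For every $\beta$, one can compute independent distributions on $\mathcal F_1,\dots,\mathcal F_k$ whose expected cost is at most $(1+O(\alpha/\lambda))(A+(1+\lambda)B)$ for every $\lambda\in(0,1]$.*

*Proof.* **Routing.** For points $x,y$ with different labels, let
$$t_{xy}=\sum_{c\in\mathcal F_{\ell(y)},\ \nu_c>0}\frac{w_{xc}w_{yc}}{\nu_c}.$$
For equal labels let $t_{xy}=0$. Put $\Gamma=\sum_{x,y}t_{xy}\|x-y\|^2$. Constraint (2) and Minkowski's inequality, applied to $x-y=(x-c)+(c-y)$, give
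$$\sum_yt_{xy}=q_x,\qquad\sum_xt_{xy}\le\bar\alpha,\qquad\sqrt\Gamma\le\sqrt B+\sqrt{\bar\alpha A}.\tag{7}$$

**Filtering.** Set $\tau=4\bar\alpha$, and call $x$ *firm* if $q_x\le\tau$. Let $A_x$ be the contribution of $x$ to $A$, and let $R_x=\sqrt{A_x/\tau}$. For firm $x$, Markov's inequality shows that the candidates of label $\ell(x)$ in the ball of radius $R_x$ around $x$ have total $z$-mass at least $1-2\tau>1/2$. So any two such balls with the same label intersect.

If label $i$ has a firm point, condition its distribution $z$ on the smallest of these balls. Otherwise leave it unchanged. Draw $\hat c_i$ independently from the resulting distributions. Each probability within a label grows by a factor of at most $\omega=1/(1-2\tau)=1+O(\alpha)$. In every outcome, every firm point satisfies $\|x-\hat c_{\ell(x)}\|\le3R_x$.

**A bound for every outcome.** Let $D(x)$ be the maximum of $d(x,\hat C)$ over all outcomes. It is finite and satisfies $D(x)\le\|x-y\|+D(y)$. Put $Y=\sum_xq_xD(x)^2$. Treating firm and other points separately gives $\sum_xD(x)^2\le(9A+Y)/\tau$. By (7),
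$$\sqrt Y\le\Big(\sum_{x,y}t_{xy}\big(\|x-y\|+D(y)\big)^2\Big)^{1/2}\le\sqrt\Gamma+\tfrac12\sqrt{9A+Y}.$$
Hence $\sqrt Y\le2\sqrt\Gamma+3\sqrt A$, and so $Y=O(A+B)$.

**The expected cost.** Let $U_y=\kappa_y\|y-\hat c_{\ell(y)}\|^2+(1-\kappa_y)D(y)^2$. Then $d(y,\hat C)^2\le U_y$ and $\sum_y\mathbb EU_y\le\omega(A+Y)$. Moreover,
$$\operatorname{cost}(X,\hat C)\le\sum_x\kappa_x\|x-\hat c_{\ell(x)}\|^2+\sum_{x,y}(1-\kappa_x)\frac{t_{xy}}{q_x}\big(\|x-y\|+\sqrt{U_y}\big)^2.$$
The variable $U_y$ depends only on the draw of label $\ell(y)$. It is therefore independent of $\kappa_x$ whenever $t_{xy}>0$. Using $\mathbb E[1-\kappa_x]\le\omega q_x$ and (7), the expected cost is at most
$$\omega A+\omega\Big(\sqrt\Gamma+\sqrt{\bar\alpha\omega(A+Y)}\Big)^2\le\omega A+\omega\Big(\sqrt B+O\big(\sqrt{\alpha(A+B)}\big)\Big)^2.$$
The inequality $(u+v)^2\le(1+\lambda)u^2+(1+1/\lambda)v^2$ finishes the proof. ∎

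*Proof of Theorem 4.1.* For (i), choose $1+\lambda=1/((1-\zeta)(1-\zeta-2\bar\alpha))$, rounded slightly up to a rational. Then $\lambda\le2$ and $\lambda=O(\sqrt{\alpha(\alpha+\beta)})$. Solve $\mathrm{LP}_\lambda$ and apply Lemmas A.3 and A.4.

For (ii), try every power of two $\lambda\in[\sqrt\alpha/2,1]$ and keep the best result. One of these values is within a factor two of $\sqrt{\alpha/(\alpha+\eta)}$. For that value, Lemmas A.3 and A.5 give loss $O(\varepsilon+\lambda\eta+\alpha/\lambda)=O(\varepsilon+\sqrt{\alpha(\alpha+\eta)})$.

In both cases we rescale $\varepsilon$ by a constant. For independent draws, $\mathbb E\,d(x,\hat C)^2$ can be computed exactly by sorting the possible centers by distance from $x$. The method of conditional expectations therefore makes both roundings deterministic. ∎

### A.4 Remark on Random Corruptions with Adversarial Labels

Suppose each point is corrupted independently with probability $\rho\le1/200$, and an adversary then relabels the corrupted points. Suppose also that every cluster has at least $K\rho^{-1}\log(2k)$ points, for a large constant $K$. By the Chernoff and Markov inequalities, with probability at least $9/10$ we may take $\alpha=2\rho$ and $\eta=20\rho$.

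Theorem 4.1(ii) then gives loss $O(\rho)+\varepsilon$, however unequal the cluster sizes are. For this predictor, the guarantee in [EFSWZ22] is $O(k\rho)$ even for balanced clusters. If the false positive rate is also $O(\rho)$ and at most $1/7$, Theorem 2.1 gives loss $O(\rho^2)+\varepsilon$.

## B Lower Bounds

We use the following result [CC06]: for some $\delta>0$, it is NP-hard to estimate the independence number $I$ of a $3$-regular graph on $h$ vertices within additive error $\delta h$.

**Construction.** Fix a sufficiently large absolute constant $s_0$, and then a sufficiently large absolute constant $N_0\ge100s_0$. Let $N=\lceil N_0/\alpha\rceil$ and $s=\lfloor\min(\beta,1/100)N\rfloor$. If $s<s_0$, reset $s$ to $0$. The remaining parameters depend on the case.

- If $s=0$, put $\pi=\frac54-\frac{13}{8N}$, $\sigma=0$ and $a=\frac1{10}$.
- If $s>0$, put $b=\frac{\sqrt s}{N+s}$, $\pi=\frac54+\frac b2$, $\sigma=\frac N{N+s}+\frac{5b}4$ and $a=\frac{1+\sqrt\sigma}{\sqrt s}$.

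In both cases $1.2\le\pi\le1.3$, $\pi<\frac54+a$, $\sigma\le2$, $a\le\frac1{10}$ and $Na^2\ge100$.

Take orthonormal vectors $e_0$, $e_*$ and $e_v$ for each vertex $v$. Let $m=\lceil12h/\eta\rceil$. The instance contains the following points, together with $L$ copies of each *anchor*, where $L$ is chosen below.

| Points | Location | Anchor |
|---|---|---|
| core of $v$ ($N$ copies) | $e_v$ | $e_v-ae_0$ |
| satellite of $v$ ($s$ copies, if $s>0$) | $e_v-e_0/\sqrt s$ | same as the core |
| one point per edge $uv$ | $x_{uv}=e_u+e_v+e_0/2$ | $x_{uv}+\sqrt\pi\,e_*$ |
| padding point $j\in[m]$ | $10je_0$ | $10je_0+e_*$ |

The listed anchor is the unique nearest anchor of each point. For edge points this follows from $1+(\frac12+a)^2>\pi$. A whole satellite costs $\sigma$ at its anchor.

Let $k$ be $h$ plus the number of anchors. The predictor gives label $v$ to the core and satellite of $v$. Each anchor has its own label, and each edge or padding point takes the label of its anchor.

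We first compute the cost around one vertex. Consider a cluster made of a core and $t\in\{0,1,2,3\}$ incident edge points. Let $f(t)$ be its cost plus the cost of the satellite at its anchor. Let $g(t)$ be its cost when it also contains the satellite. Taking $e_v$ as the origin,
$$f(t)=\frac{5t}4-\frac{t+t^2/4}{N+t}+\sigma,\qquad g(t)=\frac{5t}4+1-\frac{t+(t/2-\sqrt s)^2}{N+s+t}.$$
Put $\phi(t)=\min(f(t),g(t))-\pi t$, omitting $g$ when $s=0$.

**Lemma B.1.** *We have $\phi(1),\phi(2)>\phi(0)$, and $\gamma:=\phi(0)-\phi(3)=\Omega(\sqrt{\alpha(\alpha+\beta)})$.*

*Proof.* If $s=0$, then $\phi(t)=\frac{t(5-2t)}{8N}+O(N^{-2})$. This gives the two inequalities and $\gamma=\Omega(\alpha)$. In this case $\beta<s_0/N\le\alpha$, so the bound follows.

If $s>0$, then $g(t)=g(0)+(\frac54+b)t+O(1/N)$ and $f(t)=g(0)+\frac{5b}4+\frac{5t}4+O(1/N)$. Hence
$$\phi(t)=g(0)+b\min\Big(\frac t2,\ \frac54-\frac t2\Big)+O(1/N).$$
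For $t=0,1,2,3$, the minimum equals $0,\frac12,\frac14,-\frac14$. Since $bN\ge\sqrt{s_0}/2$, the error term is below $b/100$ for large $s_0$. Finally, $b=\Omega(\sqrt{\alpha\beta})$ and $b\ge1/N=\Omega(\alpha)$. ∎

The coordinates involve at most three irrational constants, which do not depend on the graph. Every inequality we use has slack, so these constants may be replaced by nearby rationals.

**Choice of $L$.** Fix an optimal solution. Call the center nearest to each anchor *pinned*. Opening only the anchors has a cost $U$ that is polynomial in $h$ and independent of $L$. So each pinned center is within $\sqrt{U/L}$ of its anchor. For a sufficiently large polynomial $L$, the following hold.

- The pinned centers are distinct. Exactly $h$ other centers remain, which we call *free*.
- The nearest pinned center of each point is the one at its listed anchor.
- Moving the pinned centers onto their anchors changes the squared distances from non-anchor points to their nearest pinned centers by at most $\min(\gamma,10^{-3})$ in total absolute value.
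- There are at most $\min(\alpha,\beta)L$ non-anchor points.

Assign each point to its nearest center, breaking ties consistently and in favor of pinned centers. This optimal clustering is our reference.

**Lemma B.2.** *Each free center serves exactly one core. Apart from that core, it serves only the satellite and incident edge points of the same vertex.*

*Proof.* A free center serving the core or satellite of $v$ lies within $0.11$ of it. So it can do this for at most one $v$. It can also serve at most one padding point. For any nonempty set $Q$ of edge points and any $c$, the vertex coordinates give
$$\sum_{x\in Q}\|x-c\|^2\ge2|Q|-\frac1{|Q|}\sum_v\deg_Q(v)^2\ge2|Q|-6.$$
Compared with the pinned centers, a free center thus saves at most $6$ on edge points, $3$ on a satellite and $2$ on a padding point.

Suppose some core is served by no free center. Then some free center serves no core. Moving it onto that core loses at most $11$ and gains at least $Na^2-1\ge99$, which contradicts optimality. So the free centers and the cores are in bijection.

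The center serving the core of $v$ lies within $0.11$ of $e_v$. Its squared distance to any non-incident edge point or padding point is at least $(\sqrt{13/4}-0.11)^2>2$, so it serves none of them. ∎

*Proof of Theorem 4.2.* We first check the promise on the predictor. By Lemma B.2, a vertex label has false negative rate at most $3/N\le\alpha$ and false positive rate at most $s/N\le\beta$. The anchor labels satisfy both bounds by the choice of $L$. Only edge points and satellites can be mislabeled, so $M\le2\cdot\frac{3h}2+3h=6h$. The padding gives $W\ge m/2\ge6h/\eta$. Hence $M\le\eta W$.

Let $W_0=m+\frac32\pi h+\phi(0)h=O(h/\eta)$. Let $t_v$ be the number of edge points served by the free center of $v$. The vertices with $t_v=3$ form an independent set. Lemmas B.1 and B.2 therefore give
$$\mathrm{OPT}\ge m+\tfrac32\pi h+\sum_v\phi(t_v)-\gamma\ge W_0-\gamma(I+1).$$
Conversely, open the anchors and give each vertex of a maximum independent set its three edge points. Send all other edge points and the padding to their anchors, and place each satellite in the cheaper way. This shows $\mathrm{OPT}\le W_0-\gamma I$.

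By Lemma B.1, a $(1+c_0\eta\sqrt{\alpha(\alpha+\beta)})$-approximation determines $\mathrm{OPT}$ within $O(c_0\gamma h)$. It therefore determines $I$ within $O(c_0h)+1$. For a small absolute constant $c_0$ and large $h$, this is less than $\delta h$. ∎

## C Conclusion

In the model of Ergun et al., the best polynomial-time loss is $\Theta(\alpha\eta)$ unless P = NP. With a guarantee on recall alone, the best worst-case loss is $\Theta(\sqrt\alpha)$. We have not determined the optimal constants. The order also remains open in one regime: for $\beta>1/3$ and small $\eta$, the best loss lies between $\Omega(\eta\sqrt\alpha)$ and $O(\sqrt{\alpha(\alpha+\eta)})$.
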